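# Neural Collapse Under Minibatch MSE Loss: Equiangular Frames on the Central Path and Lost Classes Near It

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Papyan, and Donoho split the mean squared error (MSE) loss into a least-squares term and a term measuring the classifier's distance from the least-squares fit. They found the second term to be negligible and derived Neural Collapse (NC) on the *central path*, where it vanishes. We ask whether this term can nevertheless decide the outcome of minibatch training. It can, once the number of classes $C$ exceeds the feature dimension $P$. In the bias-free unconstrained features model, every tight frame of class-means then minimizes the loss, and we determine how minibatches break the tie. (I) If the classifier is refit to each batch of size $B$, the expected loss penalizes unequal norms at order $1/B$ and unequal angles at order $1/B^2$. Its minimizers converge to equiangular tight frames whenever these exist, and in the classical symmetric cases they are exactly equiangular for all large $B$. (II) On the time scale $B$, the resulting dynamics carry generic class-means to their Forster transform, which has zero training error. (III) Stochastic gradient descent (SGD), which only stays near the central path, follows a noisy version of the same dynamics with the sign reversed. With perfectly balanced data, and at no cost in loss, it keeps $P$ randomly selected classes and sends all the others to the origin.

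## 1 Introduction

Deep classifiers are trained on minibatches, while the theory of their last layer mostly concerns the full-batch loss. Consider $C$ classes with $N$ examples each, and put $n=CN$. The last-layer features are the columns of $H\in\mathbb R^{P\times n}$, the one-hot labels are the columns of $Y\in\mathbb R^{C\times n}$, and the classifier is $W\in\mathbb R^{C\times P}$. Following Mixon et al. (2020), we treat $H$ as a free variable.

Han et al. (2022) write the MSE loss as $\mathcal L_{\rm LS}+\mathcal L^\perp_{\rm LS}$, where $\mathcal L_{\rm LS}$ is the loss of the best classifier for the current features. They set $\mathcal L_{\rm LS}^\perp=0$ and solve a continually renormalized gradient flow. Along that flow, the singular vectors of the renormalized class-means never move. This is harmless when $P>C$, because all choices of singular vectors give congruent limits. When $P<C$, different choices give different networks. This raises our question:

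> When classes outnumber features, which class-means does minibatch training select? Does it matter whether the classifier is refit by least squares at each step or merely stays close to the least-squares fit?

### 1.1 Neural Collapse with more classes than features

NC (Papyan et al., 2020) has four parts. Features collapse to their class-means **(NC1)**. The centered means form a Simplex Equiangular Tight Frame (ETF) **(NC2)**. Classifiers align with means **(NC3)**, and decisions follow the nearest mean **(NC4)**. A footnote of Han et al. (2022) observes that the ETFs of classical frame theory (Strohmer & Heath, 2003) belong to the opposite regime from theirs. We work in that regime and assume $2\le P<C$ throughout.

A *frame* will mean a matrix $\Pi=VV^\top$ with $V\in\mathbb R^{C\times P}$ and $V^\top V=I$. It is the Gram matrix of the rows $v_c$ of $V$, which form a tight frame of $\mathbb R^P$. Write $\ell_c=\Pi_{cc}=\|v_c\|^2$ and define

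$$
\mathcal L_{\rm EN}(\Pi)=\sum_c\Big(\ell_c-\frac PC\Big)^2,\qquad
\mathcal L_{\rm EA}(\Pi)=\sum_{c\ne c'}\big(\Pi_{cc'}^2-\alpha\big)^2,\qquad
\alpha=\frac{P(C-P)}{C^2(C-1)}.
$$

A frame is *equinorm* if $\mathcal L_{\rm EN}=0$. It is an *ETF* if also $\mathcal L_{\rm EA}=0$. At the other extreme are the *coordinate frames* $\Pi_S=\operatorname{diag}(1_S)$, where $S$ is a set of $P$ classes. In $\Pi_S$, the vectors of the classes in $S$ are orthonormal and all the others are zero.

### 1.2 Classification with minibatch MSE loss

We start from the loss $\frac1{2n}\|WH-Y\|^2+\frac\lambda2\|W\|^2$, with Frobenius norms. A minibatch consists of $B$ examples drawn uniformly with replacement. Let $D$ be the diagonal matrix whose $j$-th entry is $n/B$ times the number of draws of example $j$, so that $\mathbb ED=I$. In the coordinates

$$U=\sqrt C\,W,\qquad X=H^\top/\sqrt n,\qquad J=Y^\top/\sqrt N,$$

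we have $J^\top J=I$, and $C$ times the minibatch loss equals

$$
\mathcal L^D(U,X)=\tfrac12\big\|D^{1/2}(XU^\top-J)\big\|^2+\tfrac\lambda2\|U\|^2. \tag{1}
$$

We drop the superscript when $D=I$. The rows of $M=J^\top X$ are the rescaled class-means, and $Z=X-JM$ is the within-class variation. When $M$ has rank $P$, the *frame of $X$* is the orthogonal projection onto the column space of $M$.

Features are renormalized by $\operatorname{Ren}(X)=X(X^\top X)^{-1/2}$, which maps them to $\mathcal X=\{X:X^\top X=I\}$. Put $q=1/(1+\lambda)$. For $X\in\mathcal X$, completing the square gives

$$
\mathcal L(U,X)=\underbrace{\tfrac12(C-qP)+\tfrac q2\|Z\|^2}_{\mathcal L_{\rm LS}(X)}+\underbrace{\tfrac1{2q}\|U-qM\|^2}_{\mathcal L^\perp_{\rm LS}(U,X)}. \tag{2}
$$

The central path is the set $U=qM$. The global minimizers are the pairs $(qV,JV)$ with $V^\top V=I$, and their matrix of class scores is $q\Pi$. The full-batch loss therefore cannot distinguish an ETF, which classifies every example correctly, from a coordinate frame, which outputs zero on $C-P$ classes.

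### 1.3 Contributions

- We decompose the expected loss on the *minibatch central path*. Collapse, equal norms, and equal angles appear at three successive orders in $1/B$. (Section 2)
- We show that its minimizers are exactly collapsed and converge to ETFs whenever ETFs exist. Examples include the 28 equiangular lines in $\mathbb R^7$ and the 276 in $\mathbb R^{23}$, which are exact minimizers at finite $B$. (Section 2)
- We reduce the slow dynamics on this path to a convex gradient flow and identify its limit. (Sections 3.1–3.2)
- We derive the limiting diffusion of SGD, with and without renormalization, and prove that it converges to a coordinate frame. For $\lambda=0$, we prove this for the discrete renormalized iterates at a fixed step size. (Section 3.3)

## 2 Decomposition of minibatch MSE loss

Let $\lambda>0$. The decomposition of Han et al. (2022) applies to each batch:

$$\mathcal L^D(U,X)=\mathcal L^D_{\rm LS}(X)+\mathcal L^{D,\perp}_{\rm LS}(U,X),\qquad \mathcal L^D_{\rm LS}(X)=\min_U\mathcal L^D(U,X).$$

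Training on the *minibatch central path* refits the classifier to each batch and updates

$$X\leftarrow\operatorname{Ren}\big(X-\eta\nabla\mathcal L_{\rm LS}^D(X)\big).$$

This is a stochastic gradient method on $\mathcal X$ for $\bar{\mathcal L}=\mathbb E\,\mathcal L^D_{\rm LS}$.

**Theorem 1 (Decomposition of Minibatch MSE Loss; Proof in Appendix A).** *For $X\in\mathcal X$,*

$$\bar{\mathcal L}(X)=\mathcal L_{\rm LS}(X)-\mathbb E\,\mathcal L_{\rm LS}^{D,\perp}(qM,X). \tag{3}$$

*For collapsed features $X=JV$ with frame $\Pi$,*

$$
\bar{\mathcal L}(JV)=a_0(B)+\frac{a_1}{B}\mathcal L_{\rm EN}(\Pi)+\frac{a_2\mathcal L_{\rm EA}(\Pi)+\psi(\Pi)}{B^2}+O(B^{-3}). \tag{4}
$$

*Here $a_1=\frac12Cq^2(2-q)$, $a_2=Cq^2a_1$, the constant $a_0(B)$ does not depend on $\Pi$, and $\psi$ is a polynomial with $\psi=O(\mathcal L_{\rm EN})$. The remainder and its first two derivatives are $O(B^{-3})$, uniformly in $\Pi$ and $N$.*

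By (2), the first term of (3) is constant on collapsed features. The frame is thus chosen entirely by the deviation term.

Call an ETF $\Pi_*$ *doubly transitive* if the signed permutation matrices that commute with it act transitively on ordered pairs of distinct classes.

**Theorem 2 (Minimizers Are Equiangular; Proof in Appendix B).** *For $B\ge B_0(C,P,\lambda)$ and every $N$, the global minimizers of $\bar{\mathcal L}$ on $\mathcal X$ satisfy the following.*

1. *They are exactly collapsed: $Z=0$.*
2. *As $B\to\infty$, every limit point of their frames is equinorm and minimizes $\mathcal L_{\rm EA}$ among equinorm frames.*
3. *If an ETF of $C$ vectors in $\mathbb R^P$ exists, each minimizing frame is within $O(1/B)$ of some ETF $\Pi_*$. If $\Pi_*$ is doubly transitive, the minimizing frame equals $\Pi_*$.*

For $P=C-1$, the ETFs are the Simplex ETF and its sign changes. For $(P,C)=(3,6)$, $(7,28)$, and $(23,276)$, the ETF is also unique up to signed permutations and doubly transitive (Goethals & Seidel, 1975; Seidel, 1976). In all these cases, the minimizing frames are precisely the ETFs once $B\geq B_0$.

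## 3 Closed-form analysis on and near the central path

Three modeling choices deserve comment.

**(A1) No bias.** We use the bias-free model, as Tirer et al. (2023) do for the central path. Han et al. (2022) include a bias.

**(A2) Balanced classes and independent batches.** No class is favored by the data or by the sampling.

**(A3) Renormalization by the second moment.** Han et al. (2022) whiten the within-class covariance. We whiten the second moment, which remains possible at exact collapse. We also analyze SGD without any renormalization.

### 3.1 Rescaling the classes

Fix an initial frame $V_0V_0^\top$, and identify $s\in\mathbb R^C$ with $\operatorname{diag}(s)$.

**Definition 1 (Rescaled Frame).** Let $\Pi[s]$ be the projection onto the column space of $e^{s}V_0$, and let $\ell(s)$ be its diagonal.

To obtain $\Pi[s]$, one multiplies the $c$-th class-mean by $e^{s_c}$ and renormalizes. Frames have $P(C-P)$ degrees of freedom, but both limiting dynamics below move only the $C$ coordinates $s_c$.

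For a set $S$ of $P$ classes, let $m_S(s)$ be the absolute value of the minor of $\operatorname{Ren}(e^sV_0)$ on the rows $S$. Put $\mathcal K(s)=\frac12\log\det(V_0^\top e^{2s}V_0)$. The Cauchy–Binet formula gives

$$
e^{2\mathcal K(s)}=\sum_Sm_S(0)^2e^{2\langle s,1_S\rangle},\qquad m_S(s)=m_S(0)\,e^{\langle s,1_S\rangle-\mathcal K(s)},\qquad \sum_Sm_S^2=1. \tag{5}
$$

Differentiation gives $\nabla\mathcal K=\ell=\mathbb E1_S$ and $\nabla^2\mathcal K=2\operatorname{Cov}(1_S)$, where $S$ is drawn with probability $m_S^2$. In particular,

$$\tfrac12\operatorname{tr}\nabla^2\mathcal K=\mathcal R,\qquad\text{where }\ \mathcal R=\sum_c\ell_c(1-\ell_c)=P\Big(1-\frac PC\Big)-\mathcal L_{\rm EN}.$$

By Theorem 1, the expected deviation term in (3) is a constant plus $a_1\mathcal R/B+O(B^{-2})$ on collapsed features. We will see that refitting drives $\mathcal R$ to its maximum and that SGD drives it to zero.

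### 3.2 Dynamics on the minibatch central path

The derivative of $\operatorname{Ren}$ at a point of $\mathcal X$ is the orthogonal projection onto the tangent space. The small-step limit of training on the minibatch central path is therefore the gradient flow $\dot X=-\operatorname{grad}\bar{\mathcal L}(X)$ on $\mathcal X$.

**Theorem 3 (Refitting Equalizes the Classes; Proof in Appendix C).** *Let $\lambda>0$. Fix $X(0)\in\mathcal X$ such that every $P\times P$ minor of $M(0)$ is nonzero, and let $V_0V_0^\top$ be its frame. As $B\to\infty$, we have $Z(Bt)\to0$ for $t>0$, and the frame of $X(Bt)$ converges locally uniformly in $t$ to $\Pi[s_t]$, where*

$$\dot s=-4a_1\Big(\ell(s)-\frac PC\mathbf 1\Big),\qquad s_0=0. \tag{6}$$

*As $t\to\infty$, $\Pi[s_t]$ converges exponentially fast to the unique equinorm frame of the form $\Pi[s]$. This frame has zero training error and satisfies* **(NC4)**.

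The limit is the *Forster transform* of the initial class-means (Forster, 2002). Two features thus suffice for any number of classes.

### 3.3 Dynamics of SGD

We consider two versions of SGD, in which $\gamma$ is the ratio of the learning rates.

- **Renormalized SGD**, for $\lambda\ge0$ and $0<\gamma\le1$, updates $(U,X)\leftarrow\big(U-\eta\nabla_U\mathcal L^D,\ \operatorname{Ren}(X-\gamma\eta\nabla_X\mathcal L^D)\big)$. A common learning rate for $W$ and $H$ corresponds to $\gamma=1/(Cn)$.
- **Plain SGD**, for $0<\lambda<1$ and $\gamma>0$, omits $\operatorname{Ren}$ and adds the per-example feature penalty $\frac\lambda2\|D^{1/2}X\|^2$ to (1).

The second is SGD on the usual regularized unconstrained features model. Rescaling $U$ against $X$ equalizes any two positive penalties, and $\lambda<1$ says that the minimizers are nonzero.

Put $p=1-q$ and $\theta=\gamma q^2$, and define two constants for each version:

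| | $\sigma$ | $\kappa$ |
|---|---|---|
| Renormalized | $\dfrac{\gamma q(1+p)}{1+\theta}$ | $1-\dfrac{p(1+\theta)(1+4p+\theta p)}{(2+\theta)(1+p)^2}$ |
| Plain | $\dfrac{\gamma}{1+\gamma}$ | $(1-\lambda)\Big(1+\dfrac{2\lambda(1-\lambda+\gamma)}{(1+\gamma)^2+2\gamma\lambda(1-\lambda)}\Big)$ |

Call an initial point *regular* if the full-batch gradient flow from it converges to a global minimizer. Almost every point is regular (Lemma 1 in Appendix D).

**Theorem 4 (SGD Reverses the Drift; Proof in Appendix D).** *Fix $B\ge1$. Start either version of SGD at a regular point, and let $V_0V_0^\top$ be the frame of its full-batch limit. Put $h=\sigma^2\eta^2C/B$, and let $\eta\to0$. On compact subintervals of $(0,\infty)$, the full-batch loss at step $\lfloor t/h\rfloor$ converges uniformly in probability to its minimum, and the frame converges in law to $\Pi[s_t]$, where*

$$ds=\kappa\,\ell(s)\,dt+d\beta,\qquad s_0=0. \tag{7}$$

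*Here $\beta$ is standard Brownian motion in $\mathbb R^C$. In both versions, $0<\kappa<2$.*

The excess loss bounds $\mathcal L_{\rm LS}^\perp$, so SGD is asymptotically on the full-batch central path. Nevertheless, (6) shrinks the longest class-means and (7) enlarges them.

**Corollary 1 (Only $P$ Classes Survive; Proof in Appendix E).** *Under (7), $\Pi[s_t]$ converges almost surely to a coordinate frame, and*

$$\mathbb E\int_0^\infty\mathcal R\,dt\le\frac1\kappa\log\binom CP .$$

*The limit is $\Pi_S$ with probability at most $m_S(0)^\kappa$, and with positive probability whenever $m_S(0)>0$.*

Corollary 1 sends $\eta\to0$ before $t\to\infty$. For $\lambda=0$, the value at which Han et al. (2022) study dynamics, the limits can be taken in the other order.

**Theorem 5 (Loss of Classes at a Fixed Step Size; Proof in Appendix F).** *Let $\lambda=0$, and fix $B\geq1$, a regular initial point, and $\varepsilon>0$. For every sufficiently small constant $\eta$, with probability at least $1-\varepsilon$, the iterates of renormalized SGD converge geometrically to a global minimizer at which the features and classifiers of exactly $C-P$ classes are zero.*

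## 4 Related Works

Zhou et al. (2022) characterize the minimizers of the regularized MSE model with bias in every dimension. For $P<C-1$, they obtain the best rank-$P$ approximations of the Simplex ETF, a continuum that need not have equal norms or angles. Equation (2) gives the bias-free counterpart. To our knowledge, the selection that minibatch training makes within this continuum had not been determined. Tirer et al. (2023) analyze the central path without renormalization, but with full batches. Galashov et al. (2025) study per-batch refitting as an algorithm. Their convergence theorem is for a full-batch flow with $P\ge\operatorname{rank}Y$.

Under cross-entropy, the loss itself selects spherical codes when classes outnumber features (Jiang et al., 2024; Alcala et al., 2026). The minority collapse of Fang et al. (2021), and its MSE form in Dang et al. (2023), are caused by imbalanced data. Corollary 1 needs no imbalance.

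Theorem 2 is closest to work on frames under erasures. Holmes and Paulsen (2004) show that equinorm frames are optimal for one erasure and ETFs for two. Haikin et al. (2018) show that, among unit-norm frames, ETFs minimize the fourth spectral moment of a random subframe. The crossing term in Appendix A is the one behind their bound. Here equal norms are derived rather than imposed, and optimality holds for the entire loss. The potential $\mathcal K$ goes back to Barthe (1998), and scaling flows similar to (6) appear in Kwok et al. (2018).

Theorem 4 uses the method of Katzenberger (1991), which Li et al. (2022) brought to SGD. Chen et al. (2023) give local conditions under which gradient noise attracts SGD to invariant sets. Our attraction result is global and identifies all possible limits. Pashakhanloo and Zavatone-Veth (2026) study the drift of SGD along scale directions of narrow linear autoencoders, whereas we follow the subspace. The proof of Corollary 1 was suggested by martingale proofs of wave-function collapse (Bauer & Bernard, 2011). The fractional power in Appendix F follows Khasminskii (2012).

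## 5 Conclusion

When classes outnumber features, minibatches decide what the last layer learns. Refitting the classifier to each batch equalizes the classes and makes the ETFs of frame theory optimal. SGD on the same loss discards all but $P$ classes.

These results concern free features under (A1) and (A2), and we report no experiments on deep nets. The dynamics in Theorem 3 reach equal norms. We have not shown that the slower motion at order $1/B^2$ goes on to find a global minimizer.

# Appendix

Throughout, $K$ denotes a positive constant that may change from line to line, and $L=\operatorname{diag}(\ell)$. The class weights of a batch form the diagonal matrix $\bar D=J^\top DJ=I+\Xi$. Here $\Xi$ is the average of $B$ independent copies of $\xi=Ce_ce_c^\top-I$ with $c$ uniform. The diagonal entries of $\xi$ satisfy

$$\mathbb E\xi_c=0,\qquad \mathbb E\xi_c\xi_{c'}=C\delta_{cc'}-1. \tag{8}$$

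## A Proof of Theorem 1

To obtain (3), evaluate the batch decomposition at $U=qM$ and take expectations, using $\mathbb E\mathcal L^D=\mathcal L$.

For (4), put $A=V^\top\Xi V$ and $A_2=V^\top\Xi^2V$. Since $\operatorname{tr}\bar D=C$, solving the ridge problem gives

$$
\mathcal L^D_{\rm LS}(JV)=\frac C2-\frac12\operatorname{tr}\big[V^\top\bar D^2V(V^\top\bar DV+\lambda I)^{-1}\big]=\frac C2-\frac q2\operatorname{tr}\big[(I+2A+A_2)(I+qA)^{-1}\big]. \tag{9}
$$

Because $\lambda>0$, this is a smooth function of $(\Pi,\Xi)$ on the compact set where $\bar D\succeq0$ and $\operatorname{tr}\bar D=C$. It does not involve $N$. Its Taylor term of degree $k\ge2$ in $\Xi$ is

$$\frac q2(-q)^{k-2}\big[q(2-q)\operatorname{tr}A^k-\operatorname{tr}(A_2A^{k-2})\big]. \tag{10}$$

The linear term has mean zero. The fifth moments of $\Xi$ and $\mathbb E\|\Xi\|^6$ are $O(B^{-3})$. Only $k=2,3,4$ therefore contribute above the remainder, and the same holds for derivatives in $\Pi$.

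Call a polynomial in $\Pi$ *inessential* if it is a constant plus $O(\mathcal L_{\rm EN})$. Put $d=\ell-\frac PC\mathbf 1$. Since $\sum_c d_c=0$, the sum $\sum_cf(\ell_c)$ is inessential for every polynomial $f$. So is

$$\operatorname{tr}\big[(V^\top LV)^2\big]=\frac{P^3}{C^2}+\frac{2P}C\|d\|^2+\sum_{c,c'}d_cd_{c'}\Pi_{cc'}^2 .$$

Let $G=V^\top\xi V$, and let $G'$ be an independent copy. By (8), $\mathbb EG^2=CV^\top LV-I$ and $\mathbb E\xi_cG=Cv_cv_c^\top-I$.

*Degree 2.* We have $\mathbb E\operatorname{tr}A^2=(C\sum_c\ell_c^2-P)/B$, while $\mathbb E\operatorname{tr}A_2$ is constant. This gives a constant plus $a_1\mathcal L_{\rm EN}/B$.

*Degree 3.* Each expectation is $B^{-2}$ times its value for a single draw. For a single draw of class $c$, both $A$ and $A_2$ are linear combinations of $I$ and $v_cv_c^\top$. The single-draw expectation therefore has the form $\sum_cf(\ell_c)$ and is inessential.

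*Degree 4.* Summing over the three pairings gives, up to $O(1/B)$,

$$
\begin{aligned}
B^2\,\mathbb E\operatorname{tr}(A_2A^2)&=(C-1)\operatorname{tr}\mathbb EG^2+2\sum_c\ell_c(C\ell_c-1)^2,\\
B^2\,\mathbb E\operatorname{tr}A^4&=2\operatorname{tr}\big[(\mathbb EG^2)^2\big]+\mathbb E\operatorname{tr}(GG'GG').
\end{aligned}
$$

Every term is inessential except the crossing term, which by (8) equals

$$\mathbb E\operatorname{tr}(GG'GG')=C^2\sum_{c,c'}\Pi_{cc'}^4-2C\sum_c\ell_c^2+P.$$

Finally, $\sum_{c\ne c'}\Pi_{cc'}^2=P-\sum_c\ell_c^2$, so $\sum_{c,c'}\Pi_{cc'}^4-\mathcal L_{\rm EA}$ is inessential. Substitution into (10) gives the coefficient $\frac12q^4(2-q)C^2=a_2$. ∎

## B Proof of Theorem 2

*Part 1.* Let $X\in\mathcal X$, and choose a frame $\Pi=VV^\top$ whose range contains that of $M$. Then $\Pi-MM^\top$ is positive semidefinite with trace $\|Z\|^2$.

Let the $c$-th row of $\widetilde M$ be $\sqrt N$ times the batch average of the rows of $X$ in class $c$, or zero if that class is absent. Put $R=\bar D^{1/2}\widetilde M$. Replacing features by their batch class averages cannot increase (1), so

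$$\mathcal L^D_{\rm LS}(X)\ge\min_U\Big\{\tfrac12\|RU^\top-\bar D^{1/2}\|^2+\tfrac\lambda2\|U\|^2\Big\}=f(RR^\top),\qquad f(T)=\tfrac\lambda2\operatorname{tr}\big[\bar D(T+\lambda I)^{-1}\big].$$

Similarly, $\mathcal L^D_{\rm LS}(JV)=f(T_0)$ with $T_0=\bar D^{1/2}\Pi\bar D^{1/2}$.

Let $Z_c$ be the block of $Z$ belonging to class $c$. Given $\bar D$, the rows of $\widetilde M$ are independent. If class $c$ is drawn $B\bar D_{cc}/C>0$ times, its row has mean equal to the $c$-th row of $M$ and total variance $C\|Z_c\|^2/(B\bar D_{cc})$. Hence

$$T_0-\mathbb E[RR^\top\mid\bar D]\succeq\bar D^{1/2}(\Pi-MM^\top)\bar D^{1/2}-\tfrac CB\operatorname{diag}\big(\|Z_c\|^2\big).$$

The function $f$ is convex on positive semidefinite matrices. Its gradient at $T_0$ is $-\frac\lambda2Q\bar DQ$, where $Q=(T_0+\lambda I)^{-1}$. We always have $0\preceq Q\bar DQ\preceq C\lambda^{-2}I$. On the event $\bar D\succeq\frac12I$, we also have

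$$\bar D^{1/2}Q\bar D^{1/2}=(\Pi+\lambda\bar D^{-1})^{-1}\succeq(1+2\lambda)^{-1}I.$$

Bounding $f$ below by its tangent at $T_0$ now yields

$$\bar{\mathcal L}(X)-\bar{\mathcal L}(JV)\ge\left(\frac{\lambda\,\mathbb P(\bar D\succeq\frac12I)}{2(1+2\lambda)^2}-\frac{C^2}{2\lambda B}\right)\|Z\|^2.$$

The bracket does not depend on $N$ and is positive for large $B$.

*Part 2.* Choose $K_1$ so that $f_0=K_1\mathcal L_{\rm EN}+a_2\mathcal L_{\rm EA}+\psi\ge\mathcal L_{\rm EN}+a_2\mathcal L_{\rm EA}$. By Part 1 and (4), the frames of the minimizers minimize

$$f_B=(a_1B-K_1)\mathcal L_{\rm EN}+f_0+r_B,\qquad \|r_B\|_{C^2}=O(1/B).$$

Equinorm frames exist by the Schur–Horn theorem. Comparing a minimizer $\Pi$ with any equinorm frame $\Pi'$ gives

$$(a_1B-K_1)\mathcal L_{\rm EN}(\Pi)+a_2\mathcal L_{\rm EA}(\Pi)\le a_2\mathcal L_{\rm EA}(\Pi')+O(1/B).$$

Letting $B\to\infty$ proves the claim.

*Part 3.* The entries of an ETF are determined up to sign, so there are finitely many ETFs. By Part 2, each minimizer is close to one of them, say $\Pi_*$. The off-diagonal entries of $\Pi_*$ are $\pm\sqrt\alpha\neq0$, so $f_0\ge\|\Pi-\Pi_*\|^2/K$ near $\Pi_*$. Since $f_0(\Pi_*)=0$, the Hessian of $f_0$ at $\Pi_*$ is positive definite.

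The inequality $f_B(\Pi)\le f_B(\Pi_*)$ and the Lipschitz bound on $r_B$ give

$$B\|d\|^2+\|\Pi-\Pi_*\|^2\le K\|\Pi-\Pi_*\|/B.$$

Thus $\|\Pi-\Pi_*\|=O(1/B)$ and $\|d\|=O(B^{-3/2})$.

Suppose two distinct minimizers lie near $\Pi_*$, and join them by a segment in a fixed chart. The segment has length $O(1/B)$, so $\|d\|=O(B^{-3/2})$ along all of it. The Hessian of $\mathcal L_{\rm EN}=\|d\|^2$ is at least $-K\|d\|I$. On the segment, we therefore have

$$\nabla^2f_B\succeq\nabla^2f_0(\Pi_*)-O(B^{-1/2})I\succ0.$$

This is a contradiction, so the minimizer near $\Pi_*$ is unique.

By (9), $\bar{\mathcal L}(JV)$ is invariant under signed permutations of the rows of $V$. The minimizer near $\Pi_*$ is therefore fixed by every symmetry of $\Pi_*$. Under double transitivity, it has a constant diagonal and off-diagonal entries of constant modulus. It is then an ETF, and so it equals $\Pi_*$. ∎

## C Proof of Theorem 3

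Expanding in $D-I$ as in Appendix A gives $\bar{\mathcal L}=\mathcal L_{\rm LS}+\mathcal L_1/B+O(B^{-2})$ in $C^2(\mathcal X)$. Here $\mathcal L_1$ is smooth, and $\mathcal L_1(JV)$ is a constant plus $a_1\mathcal L_{\rm EN}$.

By (2), $-\operatorname{grad}\mathcal L_{\rm LS}=q(I-XX^\top)JM$. Hence

$$\dot M=qM(I-M^\top M)+O(1/B).$$

The least eigenvalue $\omega$ of $M^\top M$ satisfies $\dot\omega\ge2q\omega(1-\omega)-K/B$ almost everywhere. For large $B$, it stays bounded away from zero, and

$$\|Z(t)\|^2\le P(1-\omega)\le K(e^{-t/K}+1/B).$$

The term $qM(I-M^\top M)$ does not move the column space of $M$. The frame $\Pi$ of $X(Bt)$ therefore satisfies $d\Pi/dt=b(X)+O(1/B)$, where $b$ is the derivative of the frame along $-\operatorname{grad}\mathcal L_1$. Moreover, $b(X)=b(JV)+O(\|Z\|)$ with $V=\operatorname{Ren}(M)$.

At $JV$, the tangent directions of $\mathcal X$ orthogonal to the collapsed features leave $M$ unchanged. So $b(JV)$ is the velocity of $VV^\top$ under

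$$\dot V=-a_1\operatorname{grad}\mathcal L_{\rm EN}=-4a_1(I-\Pi)LV.$$

Rescaling the classes at rate $\dot s$ moves the frame in the same way as $\dot V=(I-\Pi)\dot sV$. Thus $\Pi[s_t]$, with $s_t$ given by (6), solves the limiting equation. Gronwall's inequality gives the convergence as $B\to\infty$.

Equation (6) is the gradient flow of $4a_1\mathcal K$ on $\mathbf 1^\perp$. For nonzero $s\perp\mathbf 1$, the numbers $\langle s,1_S\rangle$ have average zero and are not all equal. Since every $m_S(0)$ is positive, (5) shows that $\mathcal K$ is coercive on $\mathbf 1^\perp$ and has a positive definite Hessian there. The flow converges exponentially to the unique point of $\mathbf 1^\perp$ at which $\ell=\frac PC\mathbf 1$.

Rescaling preserves nonzero minors, and $P\ge2$, so no two limiting vectors $v_c$ are parallel. They have equal norms, so $\Pi_{cc'}<\Pi_{cc}$ for $c'\ne c$, and the training error is zero. Equal norms also imply that the largest score belongs to the nearest class-mean. ∎

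## D Proof of Theorem 4

### D.1 The full-batch flow

Write $z=(U,X)$. Let $F$ be the vector field of the full-batch flow, $\Gamma$ the set of global minimizers, and $\mathcal E$ the excess full-batch loss. In the renormalized model, the flow gives

$$\dot U=M-U/q,\qquad \dot M=\gamma(U-M\Lambda),\qquad \Lambda=\tfrac12(M^\top U+U^\top M). \tag{11}$$

In the plain model, it gives

$$\dot U=M-U(X^\top X+\lambda I),\qquad \dot X=\gamma\big(JU-X(U^\top U+\lambda I)\big). \tag{12}$$

In the plain model, put $\mu=\sqrt{1-\lambda}$. Up to a constant, its loss equals

$$\tfrac12\|MU^\top-\mu^2I\|^2+\tfrac\lambda2\|U-M\|^2+\tfrac\lambda2\|Z\|^2+\tfrac12\|ZU^\top\|^2.$$

If the range of a frame $\Pi$ contains that of $M$, the first squared norm is $(C-P)\mu^4+\|MU^\top-\mu^2\Pi\|^2$. Hence $\Gamma=\{(\mu V,\mu JV):V^\top V=I\}$ in this model.

By this formula and (2), $\Gamma$ is a compact manifold in both models, and $\mathcal E\asymp\operatorname{dist}(z,\Gamma)^2$ near it. The Hessian is thus nondegenerate normal to $\Gamma$. Consequently, the derivative of $\mathcal E$ along $F$ satisfies $F\mathcal E\le-\mathcal E/K$ near $\Gamma$.

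We use the following result of Falconer (1983). Suppose a smooth vector field has a smooth manifold of equilibria, and all transverse eigenvalues of its linearization there have negative real part. Then the map $\pi$ that sends a point to the limit of its trajectory is smooth on the open basin of that manifold. Let $\Phi(z)$ be the frame of $\pi(z)$. By construction, $F\Phi=0$.

**Lemma 1 (Regular Points).** *In both models, almost every initial point is regular.*

*Proof.* The loss is analytic and coercive, so every trajectory converges, by Łojasiewicz's theorem. By the center-stable manifold theorem, it suffices to find negative curvature at each critical point outside $\Gamma$.

In the renormalized model, critical points satisfy $U=qM$ and $M=MM^\top M$. In the plain model, (12) gives $Z=0$, then $U^\top U=M^\top M$, then $U=M$ and $\mu^2M=MM^\top M$. In either case, a critical point outside $\Gamma$ has unit vectors $e,v$ with $Me=0$ and $M^\top v=0$.

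In the renormalized model, rotate $Xe$ toward $Jv$ by an angle $t$ and reset $U=qM$. The loss falls by $\frac q2\sin^2t$. In the plain model, add $tve^\top$ to both $U$ and $M$. The loss falls by $\mu^2t^2-t^4/2$. ∎

### D.2 One step from a minimizer

Fix $z\in\Gamma$ with matrix $V$, and complete $V$ to an orthogonal matrix $[V,V_\perp]$. Give the frame with range $\operatorname{range}(V+V_\perp\phi)$ the coordinate $\phi$. Put $A=V^\top\Xi V$ and $\zeta=V_\perp^\top\Xi V$.

**Lemma 2 (One-Step Expansion).** *If $z'$ is the result of one SGD step from $z$, then $\Phi(z')$ has coordinate*

$$\phi=(\eta\sigma+\eta^2\sigma')\zeta+\eta^2\sigma^2(\kappa-1)\zeta A+o(\eta^2),$$

*where $\sigma'$ is a deterministic constant. Moreover, $0<\kappa<2$.*

*Proof.* The full-batch trajectory from $z'$ stays within $O(\eta)$ of $z$ and within $O(\eta e^{-t/K})$ of $\Gamma$. By dominated convergence, we may use its linearization in the integrals below.

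*Renormalized model.* At $z$, we have $\nabla_U\mathcal L^D=qVA-\Xi V$ and $\nabla_X\mathcal L^D=-pqDJV$. With $g=\gamma pq$, the step gives

$$U'=qV+\eta(pVA+V_\perp\zeta),\qquad V^\top M'=I+O(\eta^2),\qquad V_\perp^\top M'=\eta g\zeta-\eta^2g^2\zeta(I+A)+O(\eta^3).$$

To first order in $\eta$, the solution of (11) is

$$U=qV+\eta\big(pe^{-t/q}VA+uV_\perp\zeta\big),\qquad M=V+\eta xV_\perp\zeta,\qquad\Lambda=qI+\eta pe^{-t/q}A.$$

The scalars $u,x$ satisfy $\dot u=x-u/q$ and $\dot x=\gamma(u-qx)$, with $u(0)=1$ and $x(0)=g$. Thus

$$x=\sigma+(g-\sigma)e^{-(1+\theta)t/q},\qquad\int_0^\infty xe^{-t/q}dt=\frac{\theta(1+2p)}{2+\theta}.$$

The matrix $Q=M+\gamma qU$ satisfies exactly $\dot Q=-\gamma M(\Lambda-qI)$, and $Q_\infty$ spans the limiting frame. Integration gives $V^\top Q_\infty=(1+\theta)I+o(\eta)$ and

$$V_\perp^\top Q_\infty=\eta(1+\theta)\sigma\zeta-\eta^2g^2\zeta(I+A)-\eta^2\,\frac{\gamma p\theta(1+2p)}{2+\theta}\,\zeta A+o(\eta^2).$$

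Now use $\phi=V_\perp^\top Q_\infty(V^\top Q_\infty)^{-1}$. Since $g^2=\gamma\theta p^2$ and $\sigma^2=\gamma\theta(1+p)^2/(1+\theta)^2$, this is the stated expansion.

Clearly $\kappa\le1$. Also,

$$(2+\theta)(1+p)^2\kappa=2+3p-2p^2+\theta(1+p)-(4+\theta)\theta p^2>0,$$

because $p,\theta\le1$ and $\theta p^2=\gamma(pq)^2\le1/16$.

*Plain model.* The feature gradient vanishes at $z$, and $U'=\mu V+\eta\mu(\lambda VA+V_\perp\zeta)$. The subsequent flow keeps $Z=0$. To first order,

$$U=\mu V+\eta\mu(y_1VA+uV_\perp\zeta),\qquad M=\mu V+\eta\mu(y_2VA+xV_\perp\zeta).$$

Here $u=\sigma+\frac\sigma\gamma e^{-(1+\gamma)t}$ and $x=\sigma-\sigma e^{-(1+\gamma)t}$. With $b=1-2\lambda$, the other two scalars satisfy

$$\dot y_1=-y_1-by_2,\qquad\dot y_2=-\gamma(y_2+by_1),\qquad y_1(0)=\lambda,\quad y_2(0)=0.$$

This time take $Q=(M+\gamma U)/\mu$. It satisfies

$$\mu\dot Q=-\gamma\big[U(M^\top M-\mu^2I)+M(U^\top U-\mu^2I)\big].$$

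Therefore

$$
\begin{aligned}
V^\top Q_\infty&=(1+\gamma)I+\eta\gamma\Big[\lambda-2\mu^2\int_0^\infty(y_1+y_2)\,dt\Big]A+o(\eta),\\
V_\perp^\top Q_\infty&=\eta\gamma\zeta-2\eta^2\gamma\mu^2\Big[\int_0^\infty(uy_2+xy_1)\,dt\Big]\zeta A+o(\eta^2).
\end{aligned}
$$

The quotient has the stated form with $\kappa=\mu^2\big(1+2(\hat y_1-\hat y_2/\gamma)\big)$, where $\hat y_i=\int_0^\infty y_ie^{-(1+\gamma)t}dt$. These integrals solve

$$(2+\gamma)\hat y_1+b\hat y_2=\lambda,\qquad\gamma b\hat y_1+(1+2\gamma)\hat y_2=0.$$

Solving gives the tabulated $\kappa$, which satisfies $0<\kappa\le(1-\lambda)(1+2\lambda)\le9/8$. ∎

### D.3 Passage to the limit

For smooth $f$, Taylor expansion in $\eta$ gives

$$\mathbb Ef(z')-f(z)=\eta Ff(z)+\eta^2\mathcal Gf(z)+O(\eta^3), \tag{13}$$

uniformly on compact sets. Here $\mathcal G$ is a second-order differential operator with smooth coefficients.

*Identification of the generator.* By (8), $\mathbb E\zeta=0$ and $\mathbb E\zeta A=\frac CBV_\perp^\top LV$. The covariance of $\zeta$ is $C/B$ times that of $V_\perp^\top\operatorname{diag}(w)V$, where $w$ is standard Gaussian.

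On the other hand, the range of $e^sV$ has coordinate

$$V_\perp^\top\big(s+\tfrac12s^2-s\Pi s\big)V+O(\|s\|^3).$$

Under (7), at the center of the chart this coordinate has noise $V_\perp^\top\operatorname{diag}(d\beta)V$ and drift $(\kappa-1)V_\perp^\top LV$. Let $\mathcal A$ be the generator of $\Pi[s_t]$. Lemma 2 now shows that, for a smooth function $f$ of the frame and $z$ near $\Gamma$,

$$\eta^2\mathcal G(f\circ\Phi)(z)=h\big[\mathcal Af(\Phi(z))+O(\sqrt{\mathcal E(z)})\big]. \tag{14}$$

*Proximity to $\Gamma$.* For fixed $\tau$, the first $\lfloor\tau/\eta\rfloor$ iterates converge uniformly in probability to the full-batch flow, by Doob's and Gronwall's inequalities. These steps take slow time $O(\eta)$ and change $\Phi$ by $o(1)$.

Near $\Gamma$, the first two derivatives of $\mathcal E^2$ are $O(\mathcal E)$. By (13), the expected increment of $\mathcal E^2$ is at most

$$-\eta\mathcal E^2/K+K\eta^2\mathcal E+K\eta^3\le K'\eta^3.$$

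Over $T/h$ steps, these bounds sum to $O(\eta)$. Let $z(\tau)$ be the full-batch flow at time $\tau$. For small $\varepsilon$, the maximal inequality for stopped supermartingales gives

$$\limsup_{\eta\to0}\ \mathbb P\Big(\max_{\tau/\eta\le k\le T/h}\mathcal E(z_k)\ge\varepsilon\Big)\le\frac{\mathcal E(z(\tau))^2}{\varepsilon^2}.$$

The right side tends to zero as $\tau\to\infty$. This proves the claim about the loss. It also lets us replace the frame of $z_k$ by $\Phi(z_k)$, and stop the chain on leaving a compact subset of the basin.

*Convergence.* Since $F\Phi=0$, the increments of $\Phi(z_k)$ are $O(\eta)$ with conditional mean $O(\eta^2)$. The rescaled processes are therefore tight, with continuous limits. By (13) and (14), every limit solves the martingale problem for $\mathcal A$ started at $V_0V_0^\top$. This problem has a unique solution, because $\mathcal A$ generates a stochastic differential equation with smooth vector fields on a compact manifold. ∎

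## E Proof of Corollary 1

If $m_S(0)=0$, then $m_S$ stays zero. Otherwise, (5) and Itô's formula give

$$d\log m_S=\langle1_S-\ell,\ \kappa\ell\,dt+d\beta\rangle-\mathcal R\,dt.$$

Since $\langle1_S-\ell,\ell\rangle+\frac12\|1_S-\ell\|^2=\frac12\mathcal R$, it follows that

$$d\,m_S^\kappa=m_S^\kappa\Big[\kappa\langle1_S-\ell,d\beta\rangle-\kappa\big(1-\tfrac\kappa2\big)\mathcal R\,dt\Big].$$

The drift rate is the same for every $S$. Put $\Sigma=\sum_Sm_S^\kappa$. Because $\sum_S m_S^2=1$ and $0<\kappa<2$,

$$1\le\Sigma\le\binom CP^{1-\kappa/2},$$

and $\Sigma=1$ exactly at the coordinate frames. The process $\log\Sigma+\kappa(1-\frac\kappa2)\int_0^t\mathcal R$ is a supermartingale. Taking expectations proves the integral bound.

In particular, $\liminf_{t\to\infty}\mathcal R=0$ almost surely, and $\mathcal R$ vanishes only at coordinate frames. The bounded supermartingale $\Sigma$ converges, so its limit is 1. Paths are continuous and there are finitely many coordinate frames, so $\Pi[s_t]$ converges to one of them.

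Each $m_S^\kappa$ is a supermartingale that converges to the indicator of the event that the limit is $\Pi_S$. This gives the upper bound on its probability.

By Girsanov's theorem, $s_1$ has full support. If $m_S(0)>0$, then by (5) we have $\sum_{S'\ne S}m_{S'}^\kappa<\frac12$ at time 1 with positive probability. Applying the upper bound from time 1 onward proves positivity. ∎

## F Proof of Theorem 5

Here $\kappa=1$. Fix $S$, and let $\Gamma_S\subset\Gamma$ consist of the minimizers with frame $\Pi_S$. For $z$ near $\Gamma_S$, let $(\phi_{ij})_{i\notin S,\,j\in S}$ be the coordinate of $\Phi(z)$ in the chart centered at $\Pi_S$, taken in the standard basis. Put

$$\rho^2=\|\phi\|^2+\mathcal E\asymp\operatorname{dist}(z,\Gamma_S)^2.$$

Rescaling the classes multiplies $\phi_{ij}$ by $e^{s_i-s_j}$.

On $\Gamma$, we have $\nabla_X\mathcal L^D=0$ and $\nabla_U\mathcal L^D=-(I-\Pi)\Xi V$. Both vanish on $\Gamma_S$ for every batch. All $\eta$-derivatives of the update are therefore $O(\rho)$.

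Write $\Delta$ for the increment over one step. Compare $z$ with $\pi(z)$, which has the same $\phi$ and lies at distance $O(\sqrt{\mathcal E})$. Lemma 2, equation (14), and $F\Phi=0$ give

$$
\begin{aligned}
\Delta\phi_{ij}&=\eta\sigma(\Xi_{ii}-\Xi_{jj})\phi_{ij}+O(\eta\sqrt{\mathcal E}+\eta^2\rho),\\
\mathbb E\Delta\phi_{ij}&=h(1+\ell_i-\ell_j)\phi_{ij}+O(\eta^2\sqrt{\mathcal E}+\eta^3\rho).
\end{aligned}
$$

Here $\ell$ is the diagonal of $\Phi(z)$, so $1+\ell_i-\ell_j=O(\rho^2)$. By (8), $\eta^2\sigma^2\,\mathbb E(\Xi_{ii}-\Xi_{jj})^2=2h$. Since $\nabla\mathcal E=O(\rho)$, we also have

$$\Delta\mathcal E=O(\eta\rho^2),\qquad \mathbb E\Delta\mathcal E\le-\eta\mathcal E/K+K\eta^2\rho^2.$$

If $\rho=0$, the iterates no longer move, so assume $\rho>0$. Fix $\delta\in(0,1)$ and put

$$w_{ij}=\phi_{ij}^2+\delta\rho^2,\qquad \Psi=\sum_{i,j}w_{ij}^{1/4},\qquad \epsilon=\sqrt{\mathcal E}/\rho+\rho^2+\eta.$$

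Below, $K$ does not depend on $\delta$, while $K_\delta$ may. For $w=w_{ij}$, the estimates above yield

$$
\begin{aligned}
\Delta w&=2\eta\sigma(\Xi_{ii}-\Xi_{jj})\phi_{ij}^2+O\big(\eta\rho^2(\delta+\epsilon)\big),\\
\mathbb E\Delta w&\le2hw+K\eta^2\rho^2(\delta+\epsilon)-\delta\eta\mathcal E/K,\\
\mathbb E(\Delta w)^2&\ge8hw^2-K\eta^2w\rho^2(\delta+\epsilon).
\end{aligned}
$$

We have $\delta\rho^2\le w\le2\rho^2$, and $|\Delta w|\le w/2$ for small $\eta$. Taylor's theorem gives

$$
\begin{aligned}
\mathbb E\Delta w^{1/4}&\le\tfrac14w^{-3/4}\,\mathbb E\Delta w-\tfrac3{32}w^{-7/4}\,\mathbb E(\Delta w)^2+K_\delta\eta^3\rho^{1/2}\\
&\le-\frac h4w^{1/4}+\rho^{1/2}\Big[K\delta^{1/4}\eta^2+K_\delta\,\epsilon\,\eta^2-\frac{\eta\,\mathcal E}{K_\delta\,\rho^2}\Big].
\end{aligned}
$$

Sum over $i,j$, and use $\Psi\ge\|\phi\|^{1/2}\ge(1-\epsilon)\rho^{1/2}$. By completing the square, the last term in the bracket absorbs the part $\sqrt{\mathcal E}/\rho$ of $\epsilon$ at a cost of $K_\delta\eta^3$. We obtain

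$$\mathbb E\Delta\Psi\le\eta^2\rho^{1/2}\Big[-\frac{\sigma^2C}{4B}+K\delta^{1/4}+K_\delta(\rho^2+\eta)\Big].$$

Choose $\delta$ small, and then choose $\rho_0$ and $\eta_0$ small. Since $\Psi\asymp\rho^{1/2}$ for fixed $\delta$,

$$\mathbb E\,\Psi(z')\le(1-\eta^2/K_\delta)\,\Psi(z)\qquad\text{whenever }\rho\le\rho_0\text{ and }\eta\le\eta_0.$$

Thus $(1-\eta^2/K_\delta)^{-k}\Psi(z_k)$, stopped when $\rho$ exceeds $\rho_0$, is a nonnegative supermartingale. If the chain starts with $\rho\le\rho_1$, the probability that $\rho$ ever exceeds $\rho_0$ is at most $K_\delta(\rho_1/\rho_0)^{1/2}$, uniformly in $\eta$. On the complementary event, $\rho$ decays geometrically almost surely. The steps are $O(\eta\rho)$, so the iterates then converge geometrically to a point of $\Gamma_S$.

Choose $\rho_1$ so that the escape probability is below $\varepsilon/2$ for every $S$. By Theorem 4 and Corollary 1, there is a $T$ with the following property. For all small $\eta$, with probability at least $1-\varepsilon/2$, the iterate at step $\lfloor T/h\rfloor$ has $\rho<\rho_1$ for some $S$. The Markov property completes the proof. ∎
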